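# On a Critical Codimension for the Continuity of Metric Projections in Renormings of $\ell_q$

Claude

*Autonomous unpublished manuscript*

Let $1<q<\infty$ and $n_q=(q+1)/(q-1)$. We show that, for every equivalent norm on real $\ell_q$ and every positive integer $n<n_q$, most closed subspaces of codimension $n$ (in the sense of Baire category) are Chebyshev and have a continuous metric projection. In the opposite direction, we construct an equivalent uniformly smooth norm on $\ell_q$ for which no nonzero closed subspace of codimension greater than $n_q$, finite or infinite, admits a continuous metric selection. For $q>3$ this gives a superreflexive space in which the hyperplanes are the only nontrivial closed subspaces with such a selection. Codimension exactly $n_q$, when $n_q$ is an integer, is left open.

## 1. Introduction

A best approximation is of limited use unless it can be made to vary continuously with the element being approximated. For a closed subspace $Y$ of a Banach space, a weak form of this requirement is that the metric projection onto $Y$ have a continuous selection, called a *metric selection*. By Michael's theorem [13], lower semicontinuity of the metric projection onto a proximinal subspace is sufficient. Both properties have been studied at length (cf., e.g., [4, 10, 18]).

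Shunmugaraj and Pai [18] considered uniqueness and continuity side by side. They showed that a continuous convex function with bounded sublevel sets on a separable reflexive space has a unique minimizer on most closed convex sets that miss its unconstrained minimizers. They also characterized lower semicontinuity of the metric projection onto a subspace of a reflexive space by means of approximate minimal selections. Together these results suggest two questions. Is continuity, like uniqueness, a generic property of the approximating subspace? Does a reflexive space always contain a nontrivial subspace, other than a hyperplane, with a metric selection?

In a reflexive space every closed hyperplane has a linear metric selection, and most hyperplanes are Chebyshev by the theory of strongly exposed points [16]. Brown [5] constructed a rotund reflexive space with a discontinuous metric projection onto one subspace of codimension two. Renormings that spoil a single metric projection are also studied in [1, 19]. Failure for whole classes of subspaces is known in nonreflexive spaces. No nonzero finite dimensional subspace of $L_1[0,1]$ has a metric selection [10], and Read's space has no proximinal subspace of finite codimension at least two [17] (see also [9]). Read's mechanism is nonexistence of best approximations, which cannot occur in a reflexive space.

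We show that, for renormings of $\ell_q$, the answers are governed by the number

$$n_q=\frac{q+1}{q-1}.$$

Below this codimension, continuity is generic for every equivalent norm. Above it, one equivalent norm deprives all nonzero subspaces of metric selections at once. For Hilbert space the two statements cover codimension at most two and codimension at least four, respectively. For $q>3$ the second question has a negative answer.

The threshold comes from comparing two quantities. Let $p$ be the conjugate exponent of $q$. Perturbing a functional by $t$ in a remote direction changes its norm by about $t^p$, whereas a cap of height $t$ of a ball in $\mathbb R^n$ has volume about $t^{(n+1)/2}$. The exponents agree when $n=2p-1=n_q$. A related interplay between a dimension and asymptotic smoothness occurs in the differentiability theory of Lindenstrauss, Preiss, and Tišer [11].

Section 3 proves the generic theorem, for duals of sufficiently asymptotically smooth spaces. Section 4 gives the negative result in finite codimension, for separable reflexive spaces containing a sequence with an upper $\ell_q$-estimate. Section 5 treats all subspaces of $\ell_q$. The main outside tools are the Ewald–Larman–Rogers theorem [7] and the Odell–Schlumprecht distortion theorem [15]. Perturbing a norm in ever new coordinate directions is a familiar source of nondifferentiability (cf. [12]). The two codings in Section 5 are in the spirit of Bates [2] and of Gowers and Maurey [8].

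## 2. Preliminaries

All spaces are real Banach spaces. We write $U$ for the closed unit ball of $X$, and $S$, $S^*$ for the unit spheres of $X$, $X^*$. For a closed subspace $Y$, we denote by $d(x;Y)$ the distance from $x$ to $Y$, by $P(x;Y)$ the set of best approximations, and by $Y^\perp$ the annihilator. A *metric selection* is a continuous map $s$ with $s(x)\in P(x;Y)$ for all $x\in X$.

We call $Y$ *strongly Chebyshev* if, for each $x$, every minimizing sequence in $Y$ converges. Then $P(\cdot;Y)$ is single-valued and continuous. The space $X$ has *property* (H) if a sequence in $S$ that converges weakly to a point of $S$ converges in norm. Standard facts on renormings, basic sequences, and Mazur maps are used as in [3, 6].

The set $\mathcal G_n$ of closed subspaces of codimension $n$ is complete in the metric

$$\Theta(Y,Y')=\sup_{x\in U}|d(x;Y)-d(x;Y')|,$$

which is the Hausdorff distance between the unit balls of the annihilators. The map $T\mapsto\ker T$ is continuous on the open set of surjective operators $X\to\mathbb R^n$. For reflexive $X$, convergence in $\mathcal G_n$ is Mosco convergence, by the continuity of polarity [14]. "Most" means all members of some dense $G_\delta$ set.

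Suppose $X$ is reflexive and $K\subset X$ is nonempty, bounded, closed, and convex. For $f\in X^*$ put

$$h_K(f)=\max f(K),\qquad D_K(f)=\{x\in K:f(x)=h_K(f)\}.$$

The face $D_K(f)$ is the subdifferential of $h_K$ at $f$, so it is determined by the values of $h_K$ near $f$. In particular,

$$K=\overline{\mathrm{co}}(E\cup E'),\quad \sup f(E')<\sup f(E)\quad\Longrightarrow\quad D_K(f)=D_{\overline{\mathrm{co}}\,E}(f).\tag{2.1}$$

A point of a Minkowski sum maximizes $f$ exactly when each of its summands does.

**Definition.** An *obstruction* for $(K,Y)$ is a sequence $\langle f_r\rangle$ in $Y^\perp$, norm convergent to a nonzero limit, such that

(i) there are $x_r\in D_K(f_r)$ for which $\langle x_r+Y\rangle$ converges in $X/Y$, and

(ii) no sequence $x_r'\in D_K(f_r)$ converges in norm.

**Lemma 2.1.** *Let $K$ be the unit ball of an equivalent norm on a reflexive space. If $(K,Y)$ has an obstruction, then $Y$ has no metric selection for that norm.*

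*Proof.* Suppose $s$ is a metric selection. Choose $z_r\in x_r+Y$ with $\langle z_r\rangle$ convergent. Then $x_r'=z_r-s(z_r)$ converges. It has least norm in $x_r+Y$, so $x_r'\in K$ and $f_r(x_r')=f_r(x_r)$. This contradicts (ii). ∎

Throughout, $1<q<\infty$ and $1/p+1/q=1$. For $x$ in $\ell_p$ or $\ell_q$, we write $t_j(x)$ for the norm of the restriction of $x$ to $[j,\infty)$. The unit vectors of both spaces are denoted by $e_j$.

## 3. Baire Category Results

For $Y\in\mathcal G_n$ and $\delta>0$ let $U_\delta(Y)=\{x\in U:d(x;Y)>1-\delta\}$, and set

$$\operatorname{osc}(Y)=\inf_{\delta>0}\ \sup\{\|x-y\|:x,y\in U_\delta(Y),\ d(x-y;Y)<\delta\}.$$

For $g\in X^*$, define $\operatorname{osc}_g(Y)$ in the same way with $|g(x-y)|$ in place of $\|x-y\|$. If $\Theta(Y,Y')<\delta/4$, then $U_{\delta/2}(Y')\subset U_\delta(Y)$, and every pair admissible for $(Y',\delta/2)$ is admissible for $(Y,\delta)$. Hence these functions are upper semicontinuous, and their zero sets are $G_\delta$ sets.

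If $\operatorname{osc}(Y)=0$, then $Y$ is strongly Chebyshev. Indeed, let $\langle y_r\rangle$ be minimizing for $z\notin Y$ and put $x_r=(z-y_r)/\|z-y_r\|$. Then $d(x_r;Y)\to1$ and $d(x_r-x_s;Y)\to0$, so $\langle x_r\rangle$ is Cauchy.

The Ewald–Larman–Rogers theorem [7] states that the directions of the segments in the boundary of a convex body in $\mathbb R^{n+1}$ form a set of $\sigma$-finite $(n-1)$-dimensional Hausdorff measure. The following is a direct consequence.

**Lemma 3.1.** *In any Banach space, and for each $g\in X^*$, most $Y\in\mathcal G_n$ satisfy $\operatorname{osc}_g(Y)=0$.*

*Proof.* Only density needs proof. Let $Y=\ker T$. If $g\in Y^\perp$, then $\operatorname{osc}_g(Y)=0$. Otherwise $R=(T,g)$ maps $X$ onto $\mathbb R^{n+1}$, and $A=\overline{RU}$ is a convex body. Choose $a\in\mathbb R^n$, as small as we please, such that $(a,1)$ is parallel to no segment in $\partial A$. Put $\pi(y,t)=y-ta$ and $Y'=\ker\pi R$. Then $Y'$ is close to $Y$, and $\pi(A)$ is the unit ball of $X/Y'$.

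Let $x_r,y_r\in U_{1/r}(Y')$ with $d(x_r-y_r;Y')<1/r$, and let $(\xi,\zeta)$ be a cluster point of $(Rx_r,Ry_r)$. Then $\pi\xi=\pi\zeta\in\partial\pi(A)$. Thus $[\xi,\zeta]$ lies in $\partial A$ and is parallel to $(a,1)$, which forces $\xi=\zeta$. Hence $g(x_r-y_r)\to0$, and $\operatorname{osc}_g(Y')=0$. ∎

The modulus of asymptotic smoothness of a Banach space $(W,|\cdot|)$ is

$$\bar\rho(t)=\sup_{|w|\le1}\ \inf_{W_0}\ \sup\{|w+h|-1:h\in W_0,\ |h|\le t\},$$

where $W_0$ runs over the closed subspaces of finite codimension. Note that $0\le\bar\rho(t)\le t$.

**Theorem 3.2.** *Suppose $X$ is isomorphic to the dual of a Banach space $W$ with $\bar\rho(t)=o(t^{(n+1)/2})$ as $t\to0$. Then most closed subspaces of codimension $n$ in $X$ are strongly Chebyshev.*

*Proof.* Identify $X$ with $W^*$, scaling so that $c\|x\|\le|x|\le\|x\|$ for some $c>0$. Fix $\varepsilon\in(0,1)$. We first show that a dense set of $Y\in\mathcal G_n$ satisfies

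$$U_\delta(Y)\subset E+\varepsilon U\quad\text{for some }\delta>0\text{ and some finite dimensional }E\subset X.\tag{3.1}$$

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^n$. For $T:X\to\mathbb R^n$ put

$$\Phi(T)=\operatorname{vol}(\overline{TU}+\mathbb B).$$

This function is Lipschitz on bounded sets of operators. Let $\mathcal H_s$ be the set of operators $(w_1,\dots,w_n)$ with $w_i\in W$ and $|w_i|\le s$.

Fix a surjection $T_0$. Take $r\in(0,1)$ so small that all members of $T_0+\mathcal H_r$ are surjective and have kernels in a prescribed neighborhood of $\ker T_0$. The function $M(s)=\sup\Phi(T_0+\mathcal H_s)$ satisfies

$$M(r(1+\tau))\le M(r)+C_1\tau\qquad(0\le\tau\le1)$$

for some constant $C_1$. Let $v(s)$ be the volume of a cap of $\mathbb B$ of height $s\le1$, so that $v(s)\ge c_ns^{(n+1)/2}$. By hypothesis we can choose $t$, and then $\gamma$, in $(0,1/2)$ such that

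$$C_1(\bar\rho(t)+\gamma)+2\gamma<v(s_0),\qquad s_0=c\varepsilon rt/2.\tag{3.2}$$

Choose $T=T_0+(w_1,\dots,w_n)\in T_0+\mathcal H_r$ and a finite set $A\subset U$ with

$$\operatorname{vol}(\operatorname{co}TA+\mathbb B)>M(r)-2\gamma.$$

By the definition of $\bar\rho$, there is a finite dimensional $E\supset A$ such that $|w_i+h|\le r(1+\bar\rho(t)+\gamma)$ for all $i$, whenever $h\in W$ vanishes on $E$ and $|h|\le rt$. Put $Y=\ker T$. Take $\delta$ so small that $Tx$ is within $s_0$ of the boundary of $\overline{TU}$ for all $x\in U_\delta(Y)$.

Suppose that $x\in U_\delta(Y)$ and $d(x;E)>\varepsilon$. The annihilator of $E$ in $W$ has dual $X/E$, so it contains an $h$ with $|h|\le rt$ and $h(x)>2s_0$. Let $\nu$ be a unit outer normal of $\overline{TU}$ at a boundary point within $s_0$ of $Tx$, and put $T'=T+h(\cdot)\nu$. By the choice of $E$,

$$\Phi(T')\le M(r)+C_1(\bar\rho(t)+\gamma).$$

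On the other hand, $T'U$ contains $TA$ and $T'x$, and $T'x$ lies at least $s_0$ beyond the supporting hyperplane with normal $\nu$. So a cap of $T'x+\mathbb B$ of height $s_0$ does not overlap $\operatorname{co}TA+\mathbb B$, and

$$\Phi(T')\ge M(r)-2\gamma+v(s_0).$$

These estimates contradict (3.2), and (3.1) follows.

Now let $Y$ satisfy (3.1). Choose $g_1,\dots,g_N\in S^*$ with $\|e\|\le2\max_i|g_i(e)|$ for $e\in E$. For $x,y\in E+\varepsilon U$ we have

$$\|x-y\|\le6\varepsilon+2\max_i|g_i(x-y)|.$$

All $Y'$ near $Y$ satisfy (3.1) with the same $E$ and with $\delta/2$. By Lemma 3.1 and Baire's theorem, we can choose such a $Y'$, arbitrarily near $Y$, with all $\operatorname{osc}_{g_i}(Y')=0$. Then $\operatorname{osc}(Y')\le6\varepsilon$. Thus the open set $\{\operatorname{osc}<7\varepsilon\}$ is dense for every $\varepsilon$, and Baire's theorem completes the proof. ∎

For $W=\ell_p$ we have $\bar\rho(t)\le t^p/p$. For $W=c_0$ we have $\bar\rho(t)=0$ when $t\le1$. For $W=L_s[0,1]$ with $1<s<\infty$, the usual modulus of smoothness gives $\bar\rho(t)=O(t^{\min(s,2)})$. We obtain the following.

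**Corollary 3.3.** *Most closed subspaces of codimension $n$ in $X$ are strongly Chebyshev in each of these cases:*

(1) *$X$ is isomorphic to $\ell_q$ and $n<n_q$;*

(2) *$X$ is isomorphic to $L_r[0,1]$, $1<r<\infty$, and $n<n_{\max(r,2)}$;*

(3) *$X$ is isomorphic to $\ell_1$ and $n$ is arbitrary.*

## 4. Subspaces of Finite Codimension without Metric Selections

Let $m$ be the least integer greater than $2(p-1)$, so that $m+1$ is the least integer greater than $n_q$. Put $Q=[0,1]^m$. For an affine map $L=(L_j):\mathbb R^m\to\ell_p$, write $\|L\|=\max_{u\in Q}\|L(u)\|$. The inequality $m>2(p-1)$ enters through the following covering lemma.

**Lemma 4.1.** *For each $C_0>0$ there is $\eta\in(0,1)$ with the following property. If $\|L\|\le\eta$ and $\langle v_j\rangle$ is any sequence in $Q$, then the union of the sets*

$$N_j=\{u\in Q:|u-v_j|^2+t_j(L(u))^p<C_0|L_j(u)|\}$$

*has Lebesgue measure less than $1/2$.*

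*Proof.* Below, $C$ denotes constants depending only on $m$, $p$, and $C_0$. Let $a_j=\max_Q|L_j|$ and $s_j=\sum_{i\ge j}a_i^p$. Each $a_i$ is attained at a vertex of $Q$, so

$$s_j\le2^m\max_{u\in Q}t_j(L(u))^p.$$

Thus $s_j\le2^m\eta^p$ and $s_j\to0$. The set $N_j$ has measure at most $Ca_j^{m/2}$, and it is empty if $s_j=0$.

Consider a nonempty group $I_k=\{j:2^{-k-1}<s_j\le2^{-k}\}$, and let $j^*$ be its largest member. By the Hahn–Banach theorem there is a real affine function $\ell$ with

$$|\ell(u)|\le t_{j^*}(L(u)),\qquad \max_Q|\ell|^p\ge2^{-m-k-1}.$$

The slab $Z_k=\{u\in Q:|\ell(u)|\le k^{-2}\max_Q|\ell|\}$ has measure at most $Ck^{-2}$. If $j\in I_k$ and $N_j\not\subset Z_k$, then $C_0a_j>k^{-2p}2^{-m-k-1}$.

Put $b=\min(p,m/2)$, so that $0\le p-b<1$. Summing over the indices $j$ just described, we get

$$\sum a_j^{m/2}\le\sum a_j^p\,a_j^{b-p}\le C\,2^{-k}(k^{2p}2^k)^{p-b}.$$

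Hence $\bigcup_{j\in I_k}N_j$ has measure at most $Ck^{-2}+C2^{-k}(k^{2p}2^k)^{p-b}$. These bounds are summable in $k$. Only indices with $2^{-k-1}<2^m\eta^p$ occur, so the sum is less than $1/2$ for small $\eta$. ∎

Let $Z=\mathbb R\times\mathbb R^m\times\ell_q$, with dual $\mathbb R\times\mathbb R^m\times\ell_p$.

**Lemma 4.2.** *There are a bounded closed convex symmetric set $\Sigma\subset Z$ and a number $\eta>0$ with the following property. For each affine $L$ with $\|L\|\le\eta$, there are a convergent sequence $\langle u_r\rangle$ in $Q$ and integers $j_r\to\infty$ such that*

$$(s,v,g)\in D_\Sigma\big(1,u_r,L(u_r)\big)\quad\Longrightarrow\quad|g_{j_r}|\ge1/2.$$

*Proof.* Let $C_0=2p(2^q+2)$, and take $\eta$ from Lemma 4.1. Choose pairs $(v_j,\rho_j)\in Q\times(0,1)$, each repeated infinitely often, such that

- the $v_j$ are dense in $Q$, and $\rho_j^{p-1}\le1/2$;
- the union of the balls $\{u:|u-v_j|^2\le C_0\rho_j^p\}$ has measure less than $1/2$.

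For indices $\iota=(j,\sigma)$ with $\sigma=\pm1$, choose pairwise distinct numbers $c_\iota$ with $0<c_\iota\le\min(\rho_j^p,1/j)$.

Let $\langle\tau_i\rangle$ be dense in $[0,1]$, and put

$$\omega(u)=\tfrac12+\tfrac12\sum_{i\ge1}2^{-i}\,|u^{(1)}-\tau_i|,$$

where $u^{(1)}$ is the first coordinate of $u$. Then $0<\omega\le1$ on $Q$, and $\omega$ is nondifferentiable on a dense subset of $Q$. Also $\omega(u)=\max\{s+\langle u,v\rangle:(s,v)\in\Omega\}$ for a compact convex set $\Omega$, namely a sum of segments. Define

$$E_\iota=\Big\{\Big(M-\frac{|v_j|^2}2-\frac{\|g\|^q}q,\ v_j,\ g+\sigma e_j\Big):\|g\|\le1,\ t_j(g)\le\rho_j^{p-1}\Big\}+c_\iota(\Omega\times\{0\}).$$

Let $\Sigma$ be the closed convex hull of all the sets $\pm E_\iota$. The constant $M$ is taken so large that each functional $(1,u,x)$ with $u\in Q$ and $\|x\|\le1$ is at least $1$ on every $E_\iota$. These functionals are then negative on the sets $-E_\iota$.

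Maximize separately over the coordinates of $g$ before $j$ and those from $j$ on. This shows that the supremum of $(1,u,L(u))$ on $E_\iota$ is

$$M+\frac{|u|^2}2+\frac{\|L(u)\|^p}p+\psi_\iota(u),$$

where

$$\psi_\iota(u)=\sigma L_j(u)+c_\iota\omega(u)-\frac{|u-v_j|^2}2-\chi_j\big(t_j(L(u))\big),\qquad\chi_j(t)=\int_0^t(s^{p-1}-\rho_j^{p-1})_+\,ds.$$

We first find a point at which every $\psi_\iota$ is negative. By Young's inequality,

$$\chi_j(t)\ge\frac{t^p}p-\rho_j^{p-1}t\ge\frac{t^p}{2p}-2^{q-1}\rho_j^p.$$

Therefore $\psi_\iota(u)\ge0$ implies

$$|u-v_j|^2+t_j(L(u))^p<C_0\max\big(|L_j(u)|,\rho_j^p\big).$$

Such a $u$ lies in $N_j$ or in one of the chosen balls. By Lemma 4.1 these sets do not cover $Q$. So there is $u_0\in Q$ with $\psi_\iota(u_0)<0$ for all $\iota$.

Next we claim that every nonempty open $O\subset\operatorname{int}Q$ contains a point at which one $\psi_\iota$ is positive and strictly exceeds the supremum of all the others. Pick a pair $(v,\rho)$ from our list with $v\in O$. For a late occurrence $j$ of this pair we have $t_j(L(v))\le\rho$, so one of $\psi_{(j,\pm1)}(v)$ is positive. That function exceeds some $2\gamma>0$ on a nonempty open set $O'\subset O$. Since $\psi_{(j,\sigma)}\le\max_Q|L_j|+1/j\to0$, all but finitely many $\psi_\iota$ are at most $\gamma$ on $Q$.

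Each $\psi_\iota-c_\iota\omega$ is differentiable, because $\chi_j$ is $C^1$ and vanishes near $0$. As the $c_\iota$ are distinct, the closed set $\{\psi_\iota=\psi_{\iota'}\}$ has empty interior when $\iota\ne\iota'$. Any point of $O'$ outside finitely many of these sets satisfies the claim.

Choose such points $u_r\to u_0$, with maximizing indices $\iota_r=(j_r,\sigma_r)$. Each $\psi_\iota$ is negative near $u_0$, so $j_r\to\infty$. By (2.1), the face $D_\Sigma(1,u_r,L(u_r))$ lies in $\overline{\mathrm{co}}\,E_{\iota_r}$. On that set, the $j_r$-th coordinate of the $\ell_q$-component has modulus at least $1-\rho_{j_r}^{p-1}\ge1/2$. ∎

A sequence $\langle y_j\rangle$ has an *upper $\ell_q$-estimate* if $\|\sum a_jy_j\|\le C\|a\|_q$ for some $C$ and all finitely supported $a$. We now place countably many copies of $\Sigma$ in $X$. The open set $V$ in the next statement will let us confine them to a prescribed region in Section 5.

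**Proposition 4.3.** *Let $X$ be separable and reflexive, have property* (H), *and contain a normalized sequence with an upper $\ell_q$-estimate. Let $V\subset X$ be nonempty, bounded, and open. Then there is a closed convex symmetric set $B$ with*

$$U\subset B\subset\overline{\mathrm{co}}\,(U\cup V\cup-V)$$

*and the following property. If $Y$ is closed and of finite codimension greater than $n_q$, and $f^0\in Y^\perp$ satisfies $\sup f^0(V)>\|f^0\|$, then $(B,Y)$ has obstructions with limits arbitrarily close to $f^0$.*

*Proof.* The given sequence is weakly null. Pass to a basic subsequence and index it by pairs, as $\langle y_{i,j}\rangle$. Let $(w_i;\xi_{i,0},\dots,\xi_{i,m})$ run through a countable dense subset of $V\times X^{m+1}$, taking each value infinitely often. Define $R_i:Z\to X$ by

$$R_i(s,v,g)=\kappa_i\Big(s\xi_{i,0}+\sum_{l=1}^mv^{(l)}\xi_{i,l}\Big)+\frac{\kappa_i}i\sum_jg_jy_{i,j}.$$

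Here $\kappa_i>0$ is so small that both terms have norm at most $1/i$ on $\Sigma$, and $w_i+R_i\Sigma\subset V$. Put

$$B_i=\operatorname{co}\big(U\cup\pm(w_i+R_i\Sigma)\big),\qquad B=\sum_{i\ge1}2^{-i}B_i.$$

These sets are weakly compact, convex, and symmetric, and $B$ satisfies the stated inclusions.

Given $Y$ and $f^0$, choose $w\in V$ with $f^0(w)>\|f^0\|$. Choose small $f^1,\dots,f^m\in Y^\perp$ such that $f^0,\dots,f^m$ are linearly independent. Let $F$ be their span, and let $\xi_0,\dots,\xi_m\in X$ be biorthogonal to them. For $u\in Q$ define $f_u\in F$ by

$$\big(f_u(\xi_0),\dots,f_u(\xi_m)\big)=(1,u).$$

Then $u\mapsto f_u$ is affine, every $f_u$ is close to $f^0$, and $f_u(w)>\|f_u\|$. These properties survive a small change of $(w;\xi_0,\dots,\xi_m)$, so we may assume that this tuple is in our list.

Fix a large $i$ at which it occurs. Then $f_u>\|f_u\|$ on $w+R_i\Sigma$ for all $u\in Q$. Moreover $R_i^*f_u=\kappa_i(1,u,L(u))$, where $L(u)=i^{-1}(f_u(y_{i,j}))_j$, and $\|L\|\le\eta$ by the upper $\ell_q$-estimate. By (2.1),

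$$D_{B_i}(f_u)=w+R_iD_\Sigma(1,u,L(u)).\tag{4.1}$$

Take $u_r$ and $j_r$ from Lemma 4.2 and put $f_r=f_{u_r}$. We show that no sequence $x_r\in D_B(f_r)$ has a convergent subsequence.

Write $x_r=\sum_l2^{-l}x_{l,r}$ with $x_{l,r}\in D_{B_l}(f_r)$. Since $\langle f_r\rangle$ converges to a nonzero functional, reflexivity and (H) show that $\Gamma=\bigcup_rD_U(f_r)$ is relatively compact. Each $x_{l,r}$ is a convex combination of a point of $\Gamma$ and points of $\pm(w_l+R_l\Sigma)$. Hence $x_{l,r}=x'_{l,r}+x''_{l,r}$, where

- $x'_{l,r}$ lies in a compact set that depends only on $l$;
- $x''_{l,r}$ lies in the closed span of $\{y_{l,j}:j\ge1\}$;
- both are bounded uniformly in $l$ and $r$.

For $l=i$, by (4.1), we can take $x''_{i,r}$ to have $y_{i,j_r}$-coefficient of modulus at least $\kappa_i/(2i)$.

The vectors $\sum_l2^{-l}x'_{l,r}$ stay in a compact set. The vectors $\sum_l2^{-l}x''_{l,r}$ lie in the closed span of a normalized basic sequence, and their $y_{i,j_r}$-coefficients are bounded away from zero. Since $j_r\to\infty$, they have no convergent subsequence, and neither does $\langle x_r\rangle$.

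Finally, $X/Y$ is finite dimensional, so condition (i) holds along a subsequence of $\langle f_r\rangle$. That subsequence is an obstruction. ∎

**Theorem 4.4.** *Let $X$ be a separable reflexive space containing a normalized sequence with an upper $\ell_q$-estimate. Then every equivalent norm on $X$ can be approximated, uniformly on bounded sets, by equivalent norms for which no closed subspace of finite codimension greater than $n_q$ has a metric selection.*

*Proof.* Locally uniformly rotund norms are dense on a separable space, and they have property (H). Starting from such a norm, apply Proposition 4.3 with $V$ the open ball of radius $1+\varepsilon$. Then apply Lemma 2.1 to $B$. ∎

Since $L_r[0,1]$ contains both $\ell_r$ and $\ell_2$, Theorem 4.4 applies to it with $q=\max(r,2)$. So the bounds in parts (1) and (2) of Corollary 3.3 are sharp, except possibly at the endpoint.

**Corollary 4.5.** *For the norms of Theorem 4.4 and each integer $n>n_q$, most closed subspaces of codimension $n$ are Chebyshev and have a discontinuous metric projection.*

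*Proof.* If $y,y'\in P(z;Y)$ and $\operatorname{osc}_g(Y)=0$, then $g(y-y')=0$. Apply Lemma 3.1 to a countable total set of functionals $g$. Best approximations exist by reflexivity, and continuity is excluded by Theorem 4.4. ∎

## 5. Subspaces of Arbitrary Codimension in $\ell_q$

Now let $X=\ell_q$ and $X^*=\ell_p$, with their usual norms. The duality map $J:S^*\to S$, given by $(Jf)_i=|f_i|^{p-1}\operatorname{sgn}f_i$, is a uniform homeomorphism. By uniform convexity of power type, there are $c_0\in(0,1]$ and $\beta\ge2$ such that

$$1+f(Jg)\le\|f+g\|\le2-c_0\|f-g\|^\beta\qquad(f,g\in S^*).\tag{5.1}$$

We shall use three constructions, and we keep them in disjoint parts of $S^*$. Let $\nu(f)=\max_i2^{-i}|f_i|$. For $k\ge2$ and numbers $0<\theta_k\le2^{-k-3}$, put

$$G_k=\{f\in S^*:|\nu(f)-2^{-k}|<\theta_k\},\qquad\tilde G_k=\{f\in S^*:|\nu(f)-2^{-k}|\le2\theta_k\}.$$

The sets $\tilde G_k$ are symmetric and pairwise disjoint. Their union $\tilde G$ is closed, because $\nu>0$ on $S^*$.

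**Lemma 5.1.** *The $\theta_k$ can be chosen so that $\tilde G$ does not contain the unit circle of any two dimensional subspace.*

*Proof.* By connectedness, such a circle would lie in a single $\tilde G_k$. On the circle choose $2k+1$ points at distances $0,1/k,\dots,2$ from a fixed point of it. Their mutual distances are at least $1/k$. At each of them the maximum defining $\nu$ is attained at an index $i\le k$. Two of them, $f$ and $g$, have the same index and the same sign there. By (5.1),

$$2(2^{-k}-2\theta_k)\le\nu(f+g)\le(2^{-k}+2\theta_k)(2-c_0k^{-\beta}).$$

This is false when $\theta_k$ is small enough. ∎

Fix such $\theta_k$, and put $\kappa_k=c_0\theta_k^\beta$. We shall define sets $E_k$ and $K_k$ with

$$E_k\subset J(G_k)+\kappa_kU,\qquad K_k=\overline{\mathrm{co}}\,(U\cup\pm E_k).\tag{5.2}$$

By (5.1), condition (5.2) ensures that

$$h_{K_k}=1\quad\text{on }S^*\setminus\tilde G_k.\tag{5.3}$$

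Odd values of $k$ will serve for finite dimensional subspaces, and even values for subspaces of infinite dimension and codimension.

**Lemma 5.2.** *For odd $k$ there are sets $E_k$ satisfying* (5.2) *with the following property. For each nonzero finite dimensional $Y$ there is an odd $k$ such that $(K_k,Y)$ has an obstruction with limit in $G_k$.*

*Proof.* Let $\langle z_l\rangle$ be dense in $U$. Given $k$, put $\gamma_d=\frac14\kappa_k4^{-\beta(d+1)}$ for $d\ge0$. For a finite sequence $\mu=(l_1<\dots<l_r)$ with $r\ge1$ and $l_1>k$, set

$$c_\mu=\sum_{s\le r}4^{-s}e_{l_s}\in\ell_p,\qquad y_\mu=\sum_{s\le r}\gamma_sz_{l_s}\in\ell_q.$$

Let $W_\mu$ be the set of $g\in G_k$ whose restriction to $(k,\infty)$ equals $\lambda c_\mu$ for some $\lambda\ge1$. Put

$$E_\mu=(1+\gamma_r)J(W_\mu)+(-1)^ry_\mu,\qquad E_k=\bigcup_\mu E_\mu.$$

Then (5.2) holds. If $\mu\ne\mu'$ have exactly $d$ initial terms in common, a comparison of one coordinate gives

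$$\|g\pm g'\|\ge4^{-d-1}\qquad(g\in W_\mu,\ g'\in W_{\mu'}).\tag{5.4}$$

Also $\|g+g'\|\ge1/4$ for $g,g'\in W_\mu$.

Given $Y$, take $N>\dim Y$ such that restriction to $[1,N]$ is injective on $Y$. There is a unit vector $b\in Y^\perp$ supported in $[1,N]$. There is also a linear map $R$ from $\ell_p$ to the vectors supported in $[1,N]$ such that $c+Rc\in Y^\perp$ and $\|Rc\|\le C\|c|_Y\|$ for all $c$.

Fix an odd $k>N$ with $2^{-k}<\nu(b)/3$, and fix $y\in Y$ with $\|y\|=\gamma_1$. Choose inductively $l_1<l_2<\cdots$, with $l_1$ as large as we please, so that $\mu_r=(l_1,\dots,l_r)$ satisfies $\|y-y_{\mu_r}\|\le\gamma_{r+1}$. Put $c=\sum_s4^{-s}e_{l_s}$.

When $l_1$ is large, $\|Rc\|$ and $\nu(c)$ are as small as we please. The vectors $\tau b+Rc+c$, $0\le\tau\le1/2$, then have norm in $[1/4,1)$. After normalization, their $\nu$-value is below $2^{-k}$ at $\tau=0$ and above $2^{-k}$ at $\tau=1/2$. Fix a $\tau$ for which the normalized vector $f$ has $\nu(f)=2^{-k}$, and let $f_r$ be the normalization of $\tau b+Rc_{\mu_r}+c_{\mu_r}$. Then $f_r\to f$, and $f_r\in W_{\mu_r}\cap Y^\perp$ for large $r$.

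Since $f_r(y)=0$, the value of $f_r$ at the point

$$x_r=(1+\gamma_r)Jf_r+(-1)^ry_{\mu_r}\in E_{\mu_r}$$

is at least $1+\gamma_r-\gamma_{r+1}>1$. Suppose $\mu'\ne\mu_r$ has exactly $d$ initial terms in common with $\mu_r$. Then $|f_r(y_{\mu'})|\le\|y_{\mu'}-y\|\le3\gamma_{d+1}$. By (5.1) and (5.4), on $\pm E_{\mu'}$ we have

$$f_r\le1-c_04^{-\beta(d+1)}+\gamma_d+3\gamma_{d+1}\le1.$$

The same estimate with $d=0$ applies to $-E_{\mu_r}$.

By (2.1) and the rotundity of $U$, it follows that $D_{K_k}(f_r)=\{x_r\}$. Now $x_r-Jf-(-1)^ry\to0$. Thus $\langle x_r\rangle$ converges modulo $Y$, but it does not converge in $X$. ∎

For the remaining subspaces we use the following result of Odell and Schlumprecht [15, Sections 1 and 3], whose proof includes an argument of Maurey. There are numbers $\varepsilon_l'\downarrow0$ and subsets $C_l$ of the unit sphere of $\ell_2$ such that

- each $C_l$ is *asymptotic*, that is, at distance zero from the unit sphere of every closed infinite dimensional subspace;
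- $\sum_i|x_iy_i|\le\varepsilon'_{\min(l,l')}$ whenever $x\in C_l$, $y\in C_{l'}$, and $l\ne l'$.

Put $\varepsilon_l=4^{-pl}/100$.

**Lemma 5.3.** *There are sets $A_l^*\subset S^*$ and $A_l=J(A_l^*)\subset S$, consisting of vectors supported in $[l,\infty)$, such that each meets every closed infinite dimensional subspace of its space, and*

$$|b(a)|\le\varepsilon_{\min(l,l')}\qquad(b\in A_l^*,\ a\in A_{l'},\ l\ne l').$$

*Proof.* The Mazur map $M_s(x)=|x|^{2/s}\operatorname{sgn}x$ is a uniform homeomorphism between the unit spheres of $\ell_2$ and $\ell_s$. It preserves the spheres of block subspaces, and hence preserves asymptotic sets. Also $JM_p=M_q$. By Hölder's inequality,

$$|(M_px)(M_qy)|\le\Big(\sum_i|x_iy_i|\Big)^\lambda,\qquad\lambda=2/\max(p,q).$$

Passing to a subsequence of $\langle C_l\rangle$, assume that $(\varepsilon_l')^\lambda\le\varepsilon_l/3$. Let $A_l^*$ consist of those $b\in S^*$, supported in $[l,\infty)$, for which $b$ is within $\varepsilon_l/3$ of $M_pC_l$ and $Jb$ is within $\varepsilon_l/3$ of $M_qC_l$. The required inequality is immediate.

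The vectors supported in $[l,\infty)$ form a subspace of finite codimension, and $J$ and $J^{-1}$ are uniformly continuous. Hence $A_l^*$ and $A_l$ meet every closed infinite dimensional subspace. ∎

Write $\alpha_l(f)=\sup\{|f(a)|:a\in A_l\}$. Note that $\alpha_l(f)\le t_l(f)$.

**Lemma 5.4.** *Every closed infinite dimensional subspace $F$ of $\ell_p$ contains an $f$ which belongs to $G_k$ for some even $k$ and satisfies*

$$\alpha_l(f)\le2^p\,t_l(f)^p\quad\text{for all }l\text{ not divisible by }3.\tag{5.5}$$

*Proof.* Take a unit vector $b_0\in F$. Choose multiples of three $N_1<N_2<\cdots$ and vectors $b_s\in F\cap A^*_{N_s}$ such that $t_{N_r}(b_s)\le\varepsilon_r$ for $0\le s<r$. Put $b=\sum_{s\ge1}4^{1-s}b_s$. For $0\le\tau\le1/3$, the norm of $\tau b_0+b$ lies in $[1/3,5/3]$.

By taking $N_1$ large we make $\nu(b)$ as small as we please compared with $\nu(b_0)$. By continuity in $\tau$, some normalized vector $f=(\tau b_0+b)/\|\tau b_0+b\|$ then has $\nu(f)=2^{-k}$ with $k$ even. We have $f=\sum_{s\ge0}c_sb_s$ with

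$$c_s\ge0,\qquad\sum_sc_s\le5,\qquad c_{r+1}\ge\tfrac35\,4^{-r}\quad(r\ge0).$$

Let $N_r\le l<N_{r+1}$, where $N_0=1$. Restricting $f$ to $[N_{r+1},N_{r+2})$ gives

$$t_l(f)\ge c_{r+1}-5\varepsilon_{r+1}\ge4^{-r}/2.$$

Suppose $r\ge1$ and $l$ is not divisible by $3$. Then $\alpha_l(b_s)\le\varepsilon_r$ for all $s$, by the tail condition when $s<r$ and by Lemma 5.3 when $s\ge r$. Hence $\alpha_l(f)\le5\varepsilon_r\le4^{-pr}$. The bound $\alpha_l(f)\le4^{-pr}$ is trivial for $r=0$. These estimates give (5.5). ∎

**Lemma 5.5.** *For even $k$ there are sets $E_k$ satisfying* (5.2) *with the following property. For each closed $Y$ of infinite dimension and infinite codimension there is an even $k$ such that $(K_k,Y)$ has an obstruction with limit in $G_k$.*

*Proof.* Given $k$, let $\kappa=\min(\kappa_k/3,\ 2^{-p}/(4p))$. Consider the countably many quadruples $\iota=(g,j,a,\delta)$ in which

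- $g$ belongs to a fixed countable dense set of finitely supported members of $G_k$;
- $j\equiv1\pmod3$ lies beyond the support of $g$, and $\varepsilon_j\le\kappa$;
- $a$ belongs to a fixed countable dense subset of $A_j$;
- $\delta\in(0,\kappa)$ is rational.

Assign to them distinct integers $l(\iota)>j$ with $l(\iota)\equiv2\pmod3$. Put

$$E_\iota=(1-\varepsilon_j)Jg+\kappa a+\delta A_{l(\iota)},\qquad E_k=\bigcup_\iota E_\iota.$$

Then (5.2) holds. The purpose of the last summand is to let a small perturbation within $Y^\perp$ single out any prescribed $\iota$.

Given $Y$, take $f\in Y^\perp\cap G_k$ from Lemma 5.4. Fix a rational $\delta\in(0,\kappa)$. Define $\rho\in(0,1)$ by $\delta=5\rho^{p-1}$, and put $\zeta=\rho^p/10$. Choose $\iota=(g,j,a,\delta)$ with

$$\|g-f\|\le\zeta,\qquad\varepsilon_j\le\zeta,\qquad t_j(f)\le\zeta,\qquad d(a;Y)<\delta.$$

The last condition can be met because $A_j$ meets $Y$. Let $l=l(\iota)$, choose $b\in Y^\perp\cap A_l^*$, and put $f'=f+\rho b$.

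We have $f'(Jg)\ge1-\zeta$, $|f'(a)|\le2\zeta$, and $f'(Jb)\ge\rho-\zeta$. Since $Jb\in A_l$,

$$\sup f'(E_\iota)\ge1+5\rho^p-5\zeta.\tag{5.6}$$

Also $f'\ge1-2\zeta-4\kappa>0$ on $E_\iota$, so $f'$ is negative on $-E_\iota$.

Let $\iota'=(g',j',a',\delta')\ne\iota$, and put $T=t_{j'}(f)^p$. Up to an error of norm at most $\zeta$, the vectors $f$ and $b$ are disjointly supported. Hence the restriction of $f'$ to $[1,j')$ has norm at most

$$(1-T+\rho^p)^{1/p}+\zeta\le1+\rho^p+\zeta-T/p.$$

Likewise $\|f'\|\le1+\rho^p+\zeta$. Since $Jg'$ is supported in $[1,j')$,

$$(1-\varepsilon_{j'})|f'(Jg')|\le1+\rho^p+\zeta-\varepsilon_{j'}-T/(2p).$$

Neither $j'$ nor $l(\iota')$ equals $l$ or is divisible by $3$. So (5.5) and Lemma 5.3 give, for every $a''\in A_{j'}\cup A_{l(\iota')}$,

$$|f'(a'')|\le2^pT+\varepsilon_{\min(j',l)}\le2^pT+\varepsilon_{j'}+\zeta.$$

As $\kappa+\delta'\le2^{-p}/(2p)$, the last two estimates together yield

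$$|f'|\le1+\rho^p+2\zeta\quad\text{on }E_{\iota'}.$$

The same bound holds on $U$, and it is smaller than the right side of (5.6). By (2.1),

$$D_{K_k}(f')\subset(1-\varepsilon_j)Jg+\kappa a+\delta U.$$

Now let $\delta$ run through a null sequence. We obtain $f_r\to f$ in $Y^\perp$ and vectors $a_r\in A_{j_r}$, with $j_r\to\infty$ and $d(a_r;Y)\to0$, such that

$$x_r-Jf-\kappa a_r\to0\quad\text{for every choice of }x_r\in D_{K_k}(f_r).$$

Every such sequence converges modulo $Y$. None converges in $X$, because $\langle a_r\rangle$ is normalized and weakly null. ∎

We can now combine the three constructions.

**Theorem 5.6.** *Let $1<q<\infty$ and $\varepsilon>0$. There is a uniformly smooth norm $|\cdot|$ on $\ell_q$, with $|x|\le\|x\|\le(1+\varepsilon)|x|$, for which no nonzero closed subspace of codimension greater than $n_q$, finite or infinite, has a metric selection. In particular, none of these subspaces has a lower semicontinuous metric projection.*

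*Proof.* Apply Proposition 4.3 with the open set

$$V=\Big\{w:\|w\|<2,\ \sup_{f\in\tilde G}|f(w)|<1\Big\}.$$

The resulting set $B$ satisfies $h_B=1$ on $\tilde G$. Let $K$ be the closed convex hull of $B$ and all the $K_k$. Then $U\subset K\subset2U$. By (5.3),

$$h_K=h_{K_k}\ \text{ on }G_k,\qquad h_K=h_B\ \text{ on }S^*\setminus\tilde G.$$

The cones over $G_k$ and over $S^*\setminus\tilde G$ are open. Faces are determined locally by support functions. So, after discarding finitely many terms, an obstruction for $K_k$ with limit in the first cone is an obstruction for $K$. The same holds for an obstruction for $B$ with limit in the second cone.

If $Y\ne\{0\}$ has infinite codimension, Lemma 5.2 or Lemma 5.5 therefore gives an obstruction for $(K,Y)$.

Suppose $Y$ has finite codimension greater than $n_q$. This codimension is at least two, so Lemma 5.1 gives a unit vector $f^0\in Y^\perp\setminus\tilde G$. Since $\tilde G$ is closed and symmetric, (5.1) shows that $\sup_{f\in\tilde G}|f(Jf^0)|<1$. Thus $(1+\tau)Jf^0\in V$ for small $\tau>0$, and $\sup f^0(V)>1$. Proposition 4.3 gives an obstruction for $(B,Y)$ with limit near $f^0$, and hence one for $(K,Y)$.

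Let $|\cdot|$ be the norm with unit ball $U+(\varepsilon/2)K$. Its dual norm $\|f\|+(\varepsilon/2)h_K(f)$ is uniformly convex, so $|\cdot|$ is uniformly smooth. The face of the new ball at $f\ne0$ is

$$J(f/\|f\|)+(\varepsilon/2)D_K(f),$$

and the first term is continuous in $f$. So all the obstructions persist, and Lemma 2.1 applies. The last assertion follows from Michael's theorem [13]. ∎

**Corollary 5.7.** *For $q>3$, the space $\ell_q$ has an equivalent uniformly smooth norm in which a closed subspace $Y$, other than $\{0\}$ and $\ell_q$, has a metric selection if and only if $Y$ is a hyperplane.*

*Proof.* Here $n_q<2$, so Theorem 5.6 excludes all other subspaces. If $Y=\ker f$ and $|f|=|z|=f(z)=1$, then $x\mapsto x-f(x)z$ is a metric selection. ∎

**Corollary 5.8.** *For every equivalent norm on $\ell_2$, most closed subspaces of codimension two are Chebyshev and have a continuous metric projection. For some equivalent norm on $\ell_2$, no nonzero closed subspace of codimension at least four has a metric selection.*

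*Proof.* Apply Corollary 3.3 and Theorem 5.6 with $n_2=3$. ∎

*Remarks 5.9.* (1) When $n_q$ is an integer, codimension $n_q$ is not decided here. The two sides of (3.2) then have the same order in $t$, and the series in Lemma 4.1 would diverge for $m=2(p-1)$. In particular, codimension three in renormings of Hilbert space remains open.

(2) The norm in Theorem 5.6 cannot be rotund, because finite dimensional subspaces of a rotund space have continuous metric projections. We do not know whether the norms in Theorem 4.4 can be taken rotund.
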